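# CPA: Polynomial-Time AUC Optimization at the Root-n Rate for Fixed-Precision Features and a Linear Optimal Detector

Claude

*Autonomous unpublished manuscript*

*Abstract*—The linear scorer that maximizes the empirical area under the ROC curve (AUC) has regret of order $n^{-1/2}$, but computing it is NP-hard. We show that a polynomial-time algorithm attains the same rate when the likelihood ratio is a nondecreasing function of some linear score and the features have a bounded number of bits. No margin, smoothness or other distributional condition is needed, and the output is a linear scorer. For rational features of unrestricted precision, the algorithm has regret of order $n^{-3/8}$. Both bounds carry a factor polynomial in the dimension and $\log n$. The second bound uses U-statistics of order two, and we prove that no algorithm making polynomially many statistical queries can improve on the exponent $1/3$ in that setting.

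*Index Terms*—Area under curve, Neyman-Pearson detection, maximum rank correlation, U-statistics, cutting planes, statistical queries.

## I. INTRODUCTION

There are two standard ways to fit a linear ranker in $\mathbb R^d$ from $n$ positive and $n$ negative examples. The first maximizes the empirical AUC. This comes within $O(\sqrt{d/n})$ of the best linear scorer [2], but the problem is NP-hard and exact algorithms take time exponential in $d$ [3]. The second minimizes a convex pairwise loss. The MBA algorithm of Gultekin, Saha, Ratnaparkhi and Paisley [1] does this very quickly for the squared loss, and its authors take the Neyman-Pearson (NP) detector as their benchmark.

Several convex losses are consistent over all measurable scorers [4]. Over linear scorers they can miss the benchmark even when it is linear. For example, let the negatives sit at the origin and let the positives be uniform on $(1,0)$, $(0,1)$ and $(0.1,-0.2)$. The vector $(3,1)$ has AUC $1$. The minimizer of the pairwise squared loss gives the third point the score $-1/21$ and has AUC $2/3$.

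This raises a basic question: *when the optimal detector is linear, can a polynomial-time algorithm match the rate of the NP-hard maximizer?* Estimating the likelihood ratio first does not answer it, because a general monotone function can be estimated only at rate $n^{-1/3}$, even in one dimension.

We give an algorithm, Cutting-Plane AUC optimization (CPA), that returns a linear scorer. Suppose that the likelihood ratio is a nondecreasing function of a linear score. Then, up to factors polynomial in $d$ and $\log n$:

- For integer features of $b$ bits, the regret of CPA is at most $\sqrt{b/n}$. The exponent $1/2$ is optimal already for one binary feature, where the task is to find the sign of the bias of a coin.
- For arbitrary rational features, its regret is at most $n^{-3/8}$.

Both statements are in Theorem 8. Theorem 9 shows that, without a bound on the precision, efficient statistical query algorithms cannot beat the exponent $1/3$. Statistics of pairs are therefore provably more useful here than averages over single examples that are accurate to within sampling error.

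Our assumption is Han's monotone index model [5], and the empirical AUC maximizer is his maximum rank correlation estimator, which is root-$n$ consistent under regularity conditions [6]. The efficient learners of Kalai [7] and of Kalai and Sastry [8] need a Lipschitz link and norm bounds. Cohen [9] used cutting planes to learn halfspaces under random label noise. Chen, Koehler, Moitra and Yau [10] gave a proper learner for Massart noise, and we borrow their device of dividing an example by its current margin. Diakonikolas, Kane and Tzamos [11] removed bit lengths from such sample bounds by Forster transforms. We also draw on multiscale tests of monotonicity [12], peeling [13], and quadratic estimates of signal strength [14]. The closest lower bound that we know concerns halfspaces with random noise [16].

The main new step turns any statistically significant violation of monotonicity along the current ranking into a cutting plane. We then construct polynomially many tests and show that a ranking which passes them all has small regret.

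Section II fixes the model and the tools. Section III presents CPA and Section IV analyzes it. Section V compares it with statistical query algorithms, and Section VI concludes.

## II. BACKGROUND: MODEL AND TOOLS

### A. Linear Optimal Detectors

Let $\mathcal P^+$ and $\mathcal P^-$ be distributions on $\mathbb Q^d$, and put $\eta=d\mathcal P^+/d(\mathcal P^++\mathcal P^-)$. We assume that

$$\eta(x)=\sigma(w^\star\cdot x)\quad\text{for some } w^\star\in\mathbb R^d \text{ and some nondecreasing }\sigma. \tag{1}$$

Both $w^\star$ and $\sigma$ are unknown, and $\sigma$ may have jumps and flat parts.

Let $x,x'$ be independent draws from $(\mathcal P^++\mathcal P^-)/2$. Counting ties as one half,

$$\mathrm{AUC}(f)=\tfrac12+\mathbb E\big[(\eta(x)-\eta(x'))\,\mathrm{sign}(f(x)-f(x'))\big].$$

So $w^\star$ attains the largest AUC among all scorers. The *regret* of a scorer is its shortfall from this value, and

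$$\mathrm{Reg}(w)\le 4\,\mathbb E\big[(\eta(x)-\eta(x'))_+\,\mathbb 1\{w\cdot x\le w\cdot x'\}\big]. \tag{2}$$

### B. The Learning Problem

Given $N_+$ positives and $N_-$ negatives, let $n=\min(N_+,N_-)$. Toss $n$ fair coins $y_i\in\{0,1\}$ and let $x_i$ be an unused example of class $y_i$. This gives an i.i.d. sample from the balanced mixture.

We condition on the $x_i$ and write $y_i=\eta_i+\xi_i$ with $\eta_i=\eta(x_i)$. The $\xi_i$ are independent, centered and bounded by $1$. A bar denotes an average, and $\|\cdot\|$ is the Euclidean norm.

Call $v$ *consistent* if $\eta_i>\eta_j$ implies $v\cdot x_i>v\cdot x_j$. The vector $w^\star$ is consistent. Fix any consistent $v$, let $s_i=v\cdot x_i$, and define the number of scales

$$H=1+\log_2\frac{\max|s_i-s_j|}{\min_{s_i\ne s_j}|s_i-s_j|},$$

with $H=1$ if all the $s_i$ are equal. The algorithm does not know $H$. It searches within the unknown cone

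$$\mathcal C=\{v:\ (\eta_i-\eta_j)\,v\cdot(x_i-x_j)\ge0\ \text{ for all } i,j\}.$$

We may assume $2\le d\le n$ and $n\ge4$. With $\delta$ the failure probability, $A\lesssim B$ means that $A\le PB$ for a fixed polynomial $P$ in $d$ and $\log(n/\delta)$.

### C. Three Geometric Tools

**Lemma 1 ([17], [11], [18]):** The following can be done in polynomial time on rational inputs.

(i) Given finitely many vectors in $\mathbb R^k$, find a *spanner*: at most $k$ of the vectors, such that every given vector is a linear combination of them with coefficients in $[-2,2]$. We call these coefficients the spanner coordinates.

(ii) Given finitely many nonzero vectors in $\mathbb R^k$, find a subspace $V$ containing at least a $1/k$ fraction of them, and an invertible linear map $A$ on $V$, with the following property. The unit vectors $Az/\|Az\|$, for the given vectors $z\in V$, have second moment matrix at least $I_V/(2k)$.

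(iii) Let $K\subset[-1,1]^d$ be closed and convex. Suppose that an oracle, shown an ellipsoid $E$, either accepts it or returns a *cut*. A cut is a vector $g\neq0$ with $g\cdot v\ge g\cdot p$ for all $v\in K\cap E$, where $p$ lies in the copy of $E$ shrunk about its center by the factor $1/(d+1)$. Then, in oracle time polynomial in $d$ and $\log(1/\varepsilon)$, the shallow-cut ellipsoid method reaches an accepted ellipsoid, or one of volume at most $\varepsilon$ that contains $K$.

## III. CUTTING-PLANE AUC OPTIMIZATION

CPA is the ellipsoid method with the oracle described in this section. Let $E$ be the current ellipsoid and $w$ its center. Renumber the sample in increasing order of $w\cdot x_i$. Break ties lexicographically in $x_i$, and then by the original index. An *interval* is a set of consecutive indices.

### A. Tests of Monotonicity

*Features of a set.* For a set $S$ of indices we build a family $\Phi(S)\subset[-1,1]^S$ in layers.

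1. Apply Lemma 1(ii) to the vectors $\tilde x_i=(x_i,1)$, $i\in S$.
2. Let $\rho_i$ be a rational number between $1/(2\|A\tilde x_i\|)$ and $1/\|A\tilde x_i\|$ when $\tilde x_i\in V$, and zero otherwise. Rescale so that $\max\rho_i=1$.
3. Add to $\Phi(S)$ the spanner coordinates of the vectors $\rho_i\tilde x_i$, divided by $2$.
4. Remove the points with $\rho_i\ge1/(2D)$, where $D=4(d+1)^2$, and repeat on the remaining points. Later features are zero on removed points.

*Sets.* If $|S|\ge2(d+1)$, successively remove $\lfloor|S|/(2d+2)\rfloor$ spanners of the remaining $\tilde x_i$. Their union is the *shell* of $S$, and it has at most $|S|/2$ points.

For an interval $J$, put $J_0=J$ and let $J_{k+1}$ be the shell of $J_k$, for as long as this is defined. Let $\mathcal S$ consist of all nonempty sets of the form $J_k$ or $(J\setminus J_k)\cap I$, where $I$ and $J$ are intervals. A *weighting* of $S\in\mathcal S$ is a probability vector $q$ on $S$ proportional to $2+\phi$, with $\phi\in\Phi(S)\cup\{0\}$. It satisfies $\|q\|\le3/\sqrt{|S|}$.

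*Tests.* We use two kinds.

- **Comparisons.** These are the vectors $\psi=q-q'$, where the support of the weighting $q$ entirely precedes that of $q'$.
- **Pooled tests.** Take $S\in\mathcal S$ and $\ell\le|S|/2$. Split $S$ into consecutive batches $T_1,\dots,T_k$ of size $\ell$, with fewer than $\ell$ points left over. Let $f$ be either a spanner coordinate of $(\tilde x_i)_{i\in S}$ divided by $4$, or the position within the batch divided by $2\ell$. Let $f^\circ$ be $f$ minus its batch mean, and zero off the batches. The tests are $\psi=\pm f^\circ+\mathbb 1_{T_1}-\mathbb 1_{T_k}$, and $\|\psi\|\le2\sqrt{|S|}$.

There are polynomially many tests. Each has total sum zero and nonnegative partial sums. Matching its positive and negative mass in order gives weights $\lambda^\psi_{ij}\ge0$ on pairs $i<j$ such that

$$\psi=\sum_{i<j}\lambda^\psi_{ij}(e_i-e_j),\qquad \deg_i\lambda^\psi=|\psi_i|. \tag{3}$$

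Here $\deg_i\lambda$ is the total absolute weight of the pairs containing $i$.

### B. Pair Statistics

An $LDL^\top$ factorization gives conjugate semi-axes of $E$. Multiply each by a factor between $1/(4d+4)$ and $1/(2d+2)$ to obtain rational vectors $h_1,\dots,h_d$. The points $w\pm2h_a$ lie in the shrunken ellipsoid. With $M=4(d+1)^{3/2}$, we have $|(v-w)\cdot z|\le M\max_a|h_a\cdot z|$ for all $v\in E$ and all $z$.

List the points $w\pm h_a$ as $w_1,\dots,w_{2d}$. Assign each pair $i<j$ with $x_i\ne x_j$ to the first *class* $c$ that maximizes $w_c\cdot(x_j-x_i)$, and put

$$u_{ij}=\frac{x_j-x_i}{w_c\cdot(x_j-x_i)}.$$

Since $w\cdot(x_j-x_i)\ge0$, the denominator is at least $\max_a|h_a\cdot(x_j-x_i)|>0$. Hence $|v\cdot u_{ij}|\le M$ for all $v\in E$.

For pair weights $\lambda$, define

$$g_c(\lambda;y)=\sum_{(i,j)\text{ in class }c}\lambda_{ij}(y_j-y_i)\,u_{ij}.$$

Two properties are immediate:

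$$\sum_cw_c\cdot g_c(\lambda;\eta)=\sum_{i<j}\lambda_{ij}(\eta_j-\eta_i), \tag{4}$$

$$|v\cdot g_c(\lambda;\eta)|\le v\cdot g_c(\lambda';\eta)\quad\text{if } v\in\mathcal C\text{ and }|\lambda|\le\lambda'. \tag{5}$$

### C. The CPA Algorithm

The algorithm uses thresholds $\nu$, $\Lambda=(4d+2)\nu$ and $\Theta$, which are fixed in Section IV. For $\theta=0,\dots,n$, define the nondecreasing *trend*

$$m(\theta)=\max\big(\{0\}\cup\{\langle q,y\rangle-\Lambda\|q\|:\ q\text{ a weighting supported in }[1,\theta]\}\big)\in[0,1].$$

The *rise* of an interval $(\theta_1,\theta_2]$ is $m(\theta_2)-m(\theta_1)$.

Split the whole sample into consecutive *mini-batches* of size $B=\lfloor\sqrt n\rfloor$, with fewer than $B$ points left over. Call a mini-batch *gentle* if its rise is at most $B^{-1/2}$. All but at most $\sqrt B$ of them are gentle.

Let $\lambda^T$ give weight $1/B$ to each pair in the mini-batch $T$, and let $\lambda^0=\sum_T\lambda^T$. For $\phi\in\Phi(T)$, put $\lambda^{T,\phi}_{ij}=(\phi_j-\phi_i)\lambda^T_{ij}$. Write

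$$v\cdot g_c(\lambda^{T,\phi};y)=\sum_{i\in T}a_iy_i .$$

The coefficients $a_i$ depend on $c,T,\phi$, are linear in $v$, and sum to zero. Our U-statistic is the following quadratic form in $v$, whose symmetric bilinear form we write as $\widehat Q_c(\cdot,\cdot)$:

$$\widehat Q_c(v)=\sum_{T\text{ gentle}}\ \sum_{\phi\in\Phi(T)}\ \sum_{i\ne j\in T}a_ia_j(y_i-\bar y_T)(y_j-\bar y_T). \tag{6}$$

**Algorithm 1** Cutting-Plane AUC Optimization (CPA)

Run the method of Lemma 1(iii). At each ellipsoid, apply the first rule whose condition holds.

1. If $\langle\psi,y\rangle>\Lambda\|\psi\|$ for some test $\psi$, cut with the vector $g_c(\lambda^\psi;y)$ for which $w_c\cdot g_c(\lambda^\psi;y)$ is smallest.
2. If $(w\pm2h_a)\cdot g_c(\lambda^0;y)<-\nu\sqrt n$ for some $a$, $c$ and sign, cut with $g_c(\lambda^0;y)$.
3. If $\widehat Q_c(w_c)\ge10\Theta$ for some $c$, cut with the linear form $-\widehat Q_c(w_c,\cdot)$.
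4. Otherwise accept. Output $\widehat w=w+(\tau,\tau^2,\dots,\tau^d)$, with $\tau>0$ small enough that $\widehat w$ orders the distinct sample points strictly, in the current order.

## IV. THEORETICAL ANALYSIS

We first show that the features $\Phi(S)$ detect any variation of $\eta$ on $S$.

**Lemma 2:** We have $|\Phi(S)|\lesssim1$, and for every constant $\mu$,
$$\sum_{i\in S}|\eta_i-\mu|\lesssim\max_{\phi\in\Phi(S)}|\langle\phi,\eta-\mu\rangle|.$$

**Proof:** Let $\tau$ denote the maximum. Consider one layer, with remaining set $R$. An affine function $f$ of $x$ is a linear function of $\tilde x$, so Lemma 1(ii) gives

$$\max_i\rho_i|f(x_i)|\le\frac D{|R|}\sum_{i\in R}\rho_i|f(x_i)|. \tag{7}$$

Taking $f=1$ shows that the layer removes at least $|R|/(2D)$ points. So there are $O(D\log n)$ layers. Expanding in the spanner gives

$$\Big|\sum_i\rho_if(x_i)(\eta_i-\mu)\Big|\le2(d+1)\,\tau\max_i\rho_i|f(x_i)|. \tag{8}$$

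Take expectations under the distribution proportional to $\rho$. A level set $U=\{\eta>u\}$, of probability $p\in(0,1)$, is separated from its complement by a threshold $t$ on $s$. Therefore

$$\mathrm{Cov}(\mathbb 1_U,s)=p(1-p)\big(\mathbb E[s-t\mid U]+\mathbb E[t-s\mid U^c]\big)\ge\tfrac12p(1-p)\,\mathbb E|s-\mathbb Es|.$$

The integral of $2p(1-p)$ over $u$ is the mean distance between two independent copies of $\eta$, which is at least $\mathbb E|\eta-\mathbb E\eta|$. Hence

$$\mathrm{Cov}(\eta,s)\ge\tfrac14\,\mathbb E|\eta-\mathbb E\eta|\ \mathbb E|s-\mathbb Es|.$$

With $f=s-\mathbb Es$, Eqs. (7) and (8) now give $\sum\rho_i|\eta_i-\mathbb E\eta|\le8D(d+1)\tau$. This also holds if $s$ is constant on the support of $\rho$, because then so is $\eta$. With $f=1$, Eq. (8) gives $\sum\rho_i|\mathbb E\eta-\mu|\le2(d+1)\tau$.

The removed points have $\rho_i\ge1/(2D)$. Summing over the layers finishes the proof. ∎

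Every iteration reuses the same labels, so we need noise bounds that are uniform over ellipsoids.

**Lemma 3:** There is a threshold $\nu\lesssim1$ such that, with probability $1-\delta/3$, the following holds for every ellipsoid $E$, every $v\in E$ and every class $c$:

$$|\langle\psi,\xi\rangle|\le\nu\|\psi\|,\qquad|v\cdot g_c(\lambda;\xi)|\le\nu\|\deg\lambda\|. \tag{9}$$

Here $\psi$ is any test or weighting, and $\lambda$ is any of the pair weights of Section III.

**Proof:** Regard $(w,h_1,\dots,h_d,v)$ as a point of $\mathbb R^{d(d+2)}$. For $z=x_j-x_i$ and integers $|k|\le\lceil M\rceil n^3$, consider the linear forms

$$w\cdot z,\qquad(w_c-w_{c'})\cdot z,\qquad(v-kn^{-3}w_c)\cdot z.$$

There are polynomially many, so they have $n^{O(d^2)}$ sign patterns. A pattern determines the order, and with it all tests, weightings and pair weights. It also determines the classes, and each $v\cdot u_{ij}$ to within $n^{-3}$.

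Choose one representative for each pattern that occurs. The coefficient of $\xi_i$ in $v\cdot g_c(\lambda;\xi)$ is at most $M\deg_i\lambda$ in absolute value. Hoeffding's inequality and a union bound give (9) for the representatives. Within a pattern, the coefficient changes by at most $n^{-3}\deg_i\lambda$, which we absorb in $\nu$. ∎

From now on we assume (9).

**Lemma 4:** Rules 1 and 2 return valid cuts for $\mathcal C$.

**Proof:** Let $v\in\mathcal C\cap E$ and $\lambda\ge0$. By (5) and (9), $v\cdot g_c(\lambda;y)\ge-\nu\|\deg\lambda\|$. Since $\|\deg\lambda^0\|\le\sqrt n$, this settles Rule 2.

Under Rule 1, $\langle\psi,\eta\rangle>(\Lambda-\nu)\|\psi\|$. By (3) and (4), some class has $w_c\cdot g_c(\lambda^\psi;\eta)<-2\nu\|\psi\|$. Then $w_c\cdot g_c(\lambda^\psi;y)<-\nu\|\psi\|$, so the chosen vector is a cut through its point $w_c$. ∎

Next we describe the orders that pass all the tests.

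**Lemma 5:** Suppose Rule 1 does not apply. Let $S\in\mathcal S$ lie in an interval $(\theta_1,\theta_2]$ of rise $r$, and let $\mu\in[m(\theta_1),m(\theta_2)]$. Then, for a fixed $\Gamma$ with $1\le\Gamma\lesssim1$,

$$m(\theta_1)-\frac{2\Lambda}{\sqrt{|S|}}\le\bar\eta_S\le m(\theta_2)+\frac{2\Lambda}{\sqrt{|S|}}, \tag{10}$$

$$\sum_{i\in S}|\eta_i-\mu|\le\Gamma\big(r|S|+\sqrt{|S|}\big). \tag{11}$$

**Proof:** Let $q$ be a weighting of $S$. The definition of $m$ gives $\langle q,y\rangle\le m(\theta_2)+\Lambda\|q\|$. The comparisons give $\langle q,y\rangle\ge m(\theta_1)-\Lambda\|q\|$. By (9), the same bounds hold for $\langle q,\eta\rangle$ with $2\Lambda$ in place of $\Lambda$.

The uniform weighting gives (10). Writing $\phi=(2+\phi)-2$ gives $|\langle\phi,\eta-\mu\rangle|\le5r|S|+30\Lambda\sqrt{|S|}$, and Lemma 2 gives (11). ∎

Define the *cost* of splitting the order at $\theta$ by

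$$X(\theta)=\sum_{i\le\theta}(\eta_i-m(\theta))_++\sum_{i>\theta}(m(\theta)-\eta_i)_+.$$

Bisect $[1,n]$ recursively. For $i\le\theta<j$ we have $(\eta_i-\eta_j)_+\le(\eta_i-m(\theta))_++(m(\theta)-\eta_j)_+$. So the pairs that are separated when an interval $I$ is split at $\theta$ contribute at most $|I|X(\theta)$. Hence

$$\sum_{i<j}(\eta_i-\eta_j)_+\le n\lceil\log_2n\rceil\max_\theta X(\theta). \tag{12}$$

Lemma 5 alone gives $X(\theta)\lesssim n^{2/3}$, which is the cube-root rate. The next two lemmas improve on this.

**Lemma 6:** If Rule 1 does not apply, then $X(\theta)\lesssim\sqrt{Hn}$ for every $\theta$.

**Proof:** Put $\mu^\ast=m(\theta)$. We bound the first sum in $X(\theta)$; the second is symmetric. The cost of a set means its contribution to this sum.

We may assume that some $\eta_i$ exceeds $\mu^\ast$. Let $t=\min\{s_i:\eta_i>\mu^\ast\}$, and define the *depth* $z_i=t-s_i$. Points with $\eta_i\le\mu^\ast$ have positive depth, and they fall into at most $H$ groups of the form $z_i\in[a,2a)$.

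Let $\mathcal L$ consist of $0$, $\mu^\ast$, and the least and greatest value of $\eta$ on each group. By monotonicity, if an open subinterval of $[0,\mu^\ast]$ avoids $\mathcal L$, then all points whose $\eta_i$ lies in it belong to one group.

*Step 1: decomposition.* Let $A=9\Gamma(d+1)$. Cut $[0,\mu^\ast]$ at each $u\in\mathcal L$ and at the points $u\pm n^{-1}(1+1/A)^k$, $k\ge0$. This gives $\lesssim H$ pieces. Each piece has length at most $1/n$, or else length at most $\gamma/A$, where $\gamma>0$ is its distance from $\mathcal L$.

Assign each position $0,\dots,\theta$ to the first piece containing its trend value. The positions $\theta_1,\dots,\theta_2$ of one piece define an interval $J=(\theta_1,\theta_2]$. These intervals cover all but $\lesssim\min(H,n)$ indices of $[1,\theta]$. By Cauchy-Schwarz, it suffices to show that each $J$ has cost $\lesssim\sqrt{|J|}$.

Let $\mu=m(\theta_1)\le\mu^\ast$, and let $r$ be the rise of $J$. If $r\le1/n$, then (11) suffices. So assume $r\le\gamma/A$, and put $\ell=\lceil(A/\gamma)^2\rceil$. Then $r\sqrt\ell\le2$.

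Call $i$ *stray* if $|\eta_i-\mu|\ge\gamma$. Points that are not stray have $\eta_i<\mu^\ast$ and $z_i\in[a,2a)$, for a single value $a$. For a set $S\in\mathcal S$ inside $J$, Eq. (11) has two consequences:

(a) If $|S|\le2\ell$, then $S$ has cost $\lesssim\sqrt{|S|}$.

(b) If $|S|\ge\ell$, then $S$ has at most $2\Gamma|S|/A<|S|/(4d+4)$ strays.

*Step 2: bounding the depths.* Let $J_k$ be the first of $J_0,J_1,\dots$ with fewer than $\ell$ points, and let $C=J\setminus J_k$. For $j<k$, the shell of $J_j$ consists of at least $|J_j|/(4d+4)$ disjoint spanners. By (b), one of them contains no stray.

Every point of $J_j\setminus J_{j+1}$ was still present when that spanner was computed. Since depth is linear in $\tilde x$,

$$|z_i|\le4(d+1)a\qquad\text{for all }i\in C. \tag{13}$$

*Step 3: pooling.* Statement (a) handles $J_k$, and it handles $C$ if $|C|<2\ell$. Otherwise split $C$ into batches of size $\ell$. The batches belong to $\mathcal S$, and (a) handles the leftover.

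Let $f^\circ$ come from a spanner coordinate of $C$. The pooled tests, with (9) and (10), give

$$|\langle f^\circ,\eta\rangle|\le\ell r+4\Lambda\sqrt\ell+4\Lambda\sqrt{|C|}\lesssim\sqrt{|J|}.$$

Expand the depth in these coordinates. Its coefficients are depths of points of $C$, so (13) gives

$$\sum_{\text{batches }T}\frac1\ell\sum_{i<j\in T}(\eta_i-\eta_j)(s_i-s_j)\lesssim a\sqrt{|J|}.$$

Every term on the left is nonnegative. If $\eta_i>\mu^\ast$ and $j$ is not stray, the term for the pair $\{i,j\}$ is at least $(\eta_i-\mu^\ast)a$. By (b), at least half of each batch is not stray. So the left side is at least $a/2$ times the cost of the batches. ∎

To remove the dependence on $H$ we use Rule 3. For a mini-batch $T$, write $V_T=\sum_{i\in T}|\eta_i-\bar\eta_T|$.

**Lemma 7:** There is a threshold $\Theta\lesssim n^{3/4}$ such that, outside a further event of probability $\delta/3$, Rule 3 returns only valid cuts and every accepted order has $X(\theta)\lesssim n^{5/8}$ for all $\theta$.

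**Proof:** Throughout, Rules 1 and 2 do not apply. By (11), gentle mini-batches have $V_T\le4\Gamma\sqrt B$, and the others together have $\sum V_T\le4\Gamma B$. Define the positive semidefinite form

$$Q_c(v)=\sum_{T\text{ gentle}}\ \sum_{\phi\in\Phi(T)}\big(v\cdot g_c(\lambda^{T,\phi};\eta)\big)^2.$$

*Step 1: $|\widehat Q_c-Q_c|\lesssim n^{3/4}$ on $E$.* For $v\in E$, the coefficients in (6) satisfy $|a_i|\le2M$. Since they sum to zero, the error contributed by $(T,\phi)$ is

$$\Big[2\langle a,\eta\rangle\langle a,\xi\rangle+\sum_{i\ne j}a_ia_j\xi_i\xi_j\Big]+\sum_ia_i^2\big(\xi_i^2-(y_i-\bar y_T)^2\big).$$

By (9), the last sum has absolute value at most $8M^2(V_T+\nu\sqrt B)\lesssim\sqrt B$. Over at most $n/B$ mini-batches, this totals $\lesssim n^{3/4}$.

Let $Z_T$ be the sum of the brackets over $\phi$. Let $\mathcal G=\{T:V_T\le4\Gamma\sqrt B\}$, which for a given order does not depend on the labels. Fix a representative from the proof of Lemma 3. The variables $Z_T$, $T\in\mathcal G$, are independent and centered. Their subexponential norms are $\lesssim B$, because $|\langle a,\eta\rangle|\le2MV_T\lesssim\sqrt B$ and $\langle a,\xi\rangle$ has subgaussian norm $\lesssim\sqrt B$.

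Bernstein's inequality and a union bound over representatives and classes give, with probability $1-\delta/3$,

$$\Big|\sum_{T\in\mathcal G}Z_T\Big|\lesssim B\sqrt{n/B},\qquad\max_{T\in\mathcal G}|Z_T|\lesssim B.$$

Moving within a sign pattern changes each $a_i$ by at most $2n^{-3}$, which is negligible. The gentle mini-batches are obtained from $\mathcal G$ by deleting at most $\sqrt B$ members. The total error is therefore $\lesssim n^{3/4}$.

*Step 2: $Q_c\lesssim n^{3/4}$ on $\mathcal C\cap E$.* Write $g_c=g_c(\lambda^0;y)$. Let $f^\circ$ be the centered position function of the pooled test with $S=[1,n]$ and $\ell=B$. By (4) and that test,

$$\sum_cw_c\cdot g_c(\lambda^0;\eta)=4\langle f^\circ,\eta\rangle\le4B+16\Lambda\sqrt n.$$

Hence $\sum_cw_c\cdot g_c\lesssim\sqrt n$. Each summand is at least $-\nu\sqrt n$ because Rule 2 does not apply, so each is $\lesssim\sqrt n$. With $\beta=\max_a|h_a\cdot g_c|$, we now have

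$$w\cdot g_c-2\beta\ge-\nu\sqrt n,\qquad w\cdot g_c-\beta\le w_c\cdot g_c\lesssim\sqrt n.$$

It follows that $\beta$ and $|w\cdot g_c|$ are $\lesssim\sqrt n$. So $v\cdot g_c(\lambda^0;\eta)\lesssim\sqrt n$ for all $v\in E$.

For $v\in\mathcal C\cap E$, put $A_T=v\cdot g_c(\lambda^T;\eta)\ge0$. Then $\sum_TA_T\lesssim\sqrt n$, and $A_T\le MV_T\lesssim\sqrt B$ for gentle $T$. By (5),

$$Q_c(v)\lesssim\sum_{T\text{ gentle}}A_T^2\lesssim n^{3/4}.$$

Choose $\Theta>0$ to dominate the bounds of Steps 1 and 2.

*Step 3: the cut.* Polarizing at the midpoint of $v$ and $w_c$ gives $|\widehat Q_c(w_c,v)-Q_c(w_c,v)|\le3\Theta$ for $v\in E$. If Rule 3 applies, then $\omega=Q_c(w_c)\ge9\Theta$. For $v\in\mathcal C\cap E$, Cauchy-Schwarz gives

$$\widehat Q_c(w_c,v)\le\sqrt{\omega\Theta}+3\Theta\le\tfrac23\omega<\widehat Q_c(w_c,w_c).$$

So Rule 3 returns a cut through $w_c$.

*Step 4: acceptance.* By (4), $\sum_cw_c\cdot g_c(\lambda^{T,\phi};\eta)=\langle\phi,\eta-\bar\eta_T\rangle$. If Rule 3 does not apply, Lemma 2 therefore gives

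$$\sum_{T\text{ gentle}}V_T^2\lesssim\sum_cQ_c(w_c)\lesssim n^{3/4}.$$

By Cauchy-Schwarz, and adding the other mini-batches, $\sum_TV_T\lesssim n^{5/8}$.

Fix $\theta$. Let $\theta'$ be the last position with $m(\theta')\le m(\theta)-2\Lambda/\sqrt B$, or $0$ if there is none. By (10), every mini-batch inside $[1,\theta']$ has mean at most $m(\theta)$. So $[1,\theta']$ contributes at most $\sum_TV_T+B$ to $X(\theta)$.

The interval $(\theta'+1,\theta]$, if nonempty, has rise at most $2\Lambda/\sqrt B$. Split it into $O(n^{1/4})$ intervals of length at most $n^{3/4}$. By (11), it contributes $\lesssim n^{3/4}/\sqrt B+n^{1/4}n^{3/8}\lesssim n^{5/8}$. The indices beyond $\theta$ are treated symmetrically. ∎

We can now state the main result.

**Theorem 8:** Let $\mathcal P^+$ and $\mathcal P^-$ be distributions on $\mathbb Q^d$ that satisfy (1), and let $n=\min(N_+,N_-)$. CPA runs in time polynomial in the bit length of the sample and in $\log(1/\delta)$. With probability at least $1-\delta$, it returns $\widehat w$ with

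$$\mathrm{Reg}(\widehat w)\le\mathrm{poly}\big(d,\log(n/\delta)\big)\cdot\min\Big\{\sqrt{H/n},\ n^{-3/8}\Big\}.$$

If the features are integers of absolute value at most $2^b$, with $b\ge1$, then the bound holds with $b$ in place of $H$.

**Proof:** Consider the system $v\cdot(x_i-x_j)\ge1$, over all pairs with $\eta_i>\eta_j$. It is feasible, so it has a solution of polynomial bit length. Hence $K=\mathcal C\cap[-1,1]^d$ has volume greater than $2^{-L}$, for a known $L$ polynomial in the input length.

By Lemmas 3, 4 and 7, all cuts are valid with probability $1-2\delta/3$. Lemma 1(iii) with $\varepsilon=2^{-L}$ then ends in acceptance. Lemmas 6 and 7 and Eq. (12) give

$$\frac1{n(n-1)}\sum_{i\ne j}(\eta_i-\eta_j)_+\mathbb 1\{\widehat w\cdot x_i\le\widehat w\cdot x_j\}\lesssim\min\big\{\sqrt{H/n},\,n^{-3/8}\big\}.$$

The kernel of this U-statistic is a fixed bounded function times the indicator of a halfspace in $x_i-x_j$. With probability $1-\delta/3$, it is within $O\big(\sqrt{(d+\log(1/\delta))/n}\big)$ of its mean, uniformly over the scorer [2]. Eq. (2) gives the regret bound.

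For $b$-bit features, Cramer's rule gives an integer solution of the system with entries of size $2^{O(d(b+\log d))}$. This vector is consistent and has integer scores, so its number of scales is $H=O(d(b+\log d))$. ∎

In particular, Theorem 8 gives the root-$n$ rate under (1) for binary and one-hot features, such as those used in click prediction.

## V. COMPARISON WITH STATISTICAL QUERIES

A statistical query algorithm submits functions $\varphi(x,y)\in[0,1]$. If $p=\mathbb E\varphi$, the oracle $\mathrm{VSTAT}(n)$ may return any number within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p$ [15].

**Theorem 9:** Fix $\alpha\in(0,1/4]$ and $C\ge1$. For all large $n$ there is a finite family of labeled distributions satisfying (1), with $d\le n^\alpha$, with $P(y=1)\in[1/4,1/2]$, and with rational coordinates of at most $n$ bits, for which the following holds. Consider any algorithm that makes at most $n^C$ queries to $\mathrm{VSTAT}(n)$ and outputs a scorer of any form. For some member of the family and some valid oracle, its regret is at least $n^{-1/3-\alpha}$ with probability $1-o(1)$.

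On the same family, CPA has regret $n^{-3/8+O(\alpha)}$ from $n$ samples, in time polynomial in $n$. For small $\alpha$, this is better by a power of $n$.

**Proof:** Notation is local to this proof, and constants may depend on $\alpha$ and $C$. Put

$$\beta=\alpha/4,\quad Q=\lceil n^{1/3+\beta}\rceil,\quad K=\lfloor Q/8\rfloor,\quad R=\lceil n^\beta\rceil,\quad L=\lceil\log^2n\rceil.$$

Choose constant integers $r,t,\kappa$ such that $\binom Rr\ge n^{C+4}$, $t\ge(C+1)/\beta$ is even, and $\kappa\ge5t/\beta$.

*Construction.* An example consists of a uniform cell $k\in[K]$ and an independent uniform $g\in\{0,\dots,Q-1\}^R$. Each cell has a fixed vector $z_k\in\{0,\dots,R-1\}^L$, chosen below. The hidden parameters are a uniform subset $U\subset[L]$ and an independent uniform $r$-subset $V\subset[R]$. Write $z_U$ and $g_V$ for the corresponding coordinate sums.

For $j\in\{0,\dots,r-1\}$, put

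$$\pi_j=P(g_V=jQ),\qquad F_{V,j}(g)=\mathbb 1\{g_V=jQ\}-\pi_j.$$

Since $\sum_j\pi_j=1/Q$, some $j_0$ has $\pi_{j_0}\ge1/(rQ)$.

Let $o_U$ be a most likely value of $z_U$ for uniform $z$. Call $z$ *active* if $a=z_U-o_U$ lies in $[0,r^\kappa)$. In that case let $j(z)$ be $j_0$ plus the base-$r$ digit sum of $a$, modulo $r$. This is Prouhet's partition. Set

$$P(y=1\mid k,g)=b_k+\tfrac12\,\mathbb 1\{z_k\text{ active}\}\,F_{V,j(z_k)}(g),\qquad b_k=\tfrac14+\tfrac{2k}Q.$$

Call $(k,g)$ an *outlier* if $z_k$ is active and $g_V=j(z_k)Q$. The label probability increases with $k$ among non-outliers, and also among outliers. Every outlier exceeds every non-outlier by at least $1/4$.

To verify (1), choose an integer polynomial $W$ and an integer $c>0$ with $W(z_U)=c\,j(z)$ for active $z$. The nonnegative integer polynomial

$$q(z,g)=\prod_{0\le a<r^\kappa}(z_U-o_U-a)^2+\big(c\,g_V-Q\,W(z_U)\big)^2$$

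vanishes exactly at the outliers. Take an integer $N=n^{O(1)}$ with $N>2\max q$ for all $U,V$. The label probability is then a nondecreasing function of the score $-N^{-k}q(z_k,g)+kN^{-2K}$.

Let $x$ list $k$, together with $N^{-k}$ times every monomial of degree at most $2r^\kappa$ in $z_k$ and at most $2$ in $g$. The score is linear in $x$. The dimension is at most $n^\alpha$, and each coordinate has $O(K\log n)$ bits.

*Choice of the cell vectors.* For a nontrivial character $\chi$ of $\mathbb Z_r$, let $f_{U,\chi}(z)$ equal $\chi(j(z))$ for active $z$ and $0$ otherwise. Its generating function in $a$ is

$$\chi(j_0)\prod_{0\le i<\kappa}\ \sum_{0\le e<r}\chi(e)X^{er^i},$$

which is divisible by $(1-X)^\kappa$. Differencing the uniform distribution on $R$ consecutive integers leaves total absolute mass $2/R$. So if $|U\setminus U'|\ge\kappa$, averaging over $\kappa$ coordinates of $U\setminus U'$ gives

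$$\big|\mathbb E_zf_{U,\chi}\overline{f_{U',\chi}}\big|=O(R^{-\kappa}).$$

For independent $U$ and $U'$, the condition fails with probability $n^{-\omega(1)}$.

Draw the $z_k$ independently and uniformly. Consider a moment $\mathbb E_U\prod_{i=1}^tf_{U,\chi_i}(z_{k_i})$ in which some cell occurs exactly once. Its mean square over the $z_k$ is $O(n^{-5t})$. By Markov's inequality and a union bound, with probability $1-o(1)$ all such moments have modulus at most $K^{-t}$. Expanding the power then gives, for all coefficients $a_{k,\chi}$,

$$\mathbb E_U\Big|\sum_{k,\chi}a_{k,\chi}f_{U,\chi}(z_k)\Big|^t=O(\|a\|^t). \tag{14}$$

Indeed, the terms in which every cell is repeated contribute $O(\|a\|^t)$, and the others contribute at most $K^{-t}\|a\|_1^t$.

Also $P(z_U=o_U)\ge1/(LR)$. By a Chernoff bound, we can fix the $z_k$ so that (14) holds and, for all but an $o(1)$ fraction of the sets $U$, at least $K/(5LR)$ of the cells $k\le K/2$ are active with $j(z_k)=j_0$.

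*Queries reveal little.* Fix a real function $G(k,g)$, and write $G_k=G(k,\cdot)$. Norms and inner products of functions are taken under the uniform distributions.

For $V\ne V'$, the residues of $g_V$ and $g_{V'}$ modulo $Q$ are independent and uniform. Hence $|\langle F_{V,j},F_{V',j}\rangle|\le Q^{-2}$, while $\|F_{V,j}\|^2\le1/Q$. If $s$ sets $V$ satisfy $|\langle G_k,F_{V,j}\rangle|>2\|G_k\|/Q$, summing with signs gives $4s^2/Q^2\le s/Q+s^2/Q^2$. So $s\le Q$.

The functions $\sum_jF_{V,j}$ are orthogonal for distinct $V$, with squared norm at most $1/Q$. So at most $Q^3$ of them have inner product with $G_k$ exceeding $\|G_k\|/Q^2$ in absolute value. Over all $k$ and $j$, these two exceptions exclude $O(Q^4)$ sets $V$.

For any other $V$, expand $j\mapsto\langle G_k,F_{V,j}\rangle$ in characters. The trivial coefficient has modulus at most $\|G_k\|/Q^2$, and the others at most $2\|G_k\|/Q$. By (14) and Markov's inequality, except with probability $O(n^{-C-1})$ over $(U,V)$,

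$$\big|\mathbb E[(y-b_k)\,G]\big|=O\Big(\frac1{Q^2}+\frac{n^\beta}{Q\sqrt K}\Big)\|G\|=o(n^{-1/2})\,\|G\|. \tag{15}$$

Let the *null* distribution have label probability $b_k$. For a query $\varphi$ with null mean $p_0$, take $G=\varphi(\cdot,1)-\varphi(\cdot,0)$. Since $b_k\in[1/4,1/2]$, we have $\|G\|^2=O(p_0(1-p_0))$. Eq. (15) gives $(p-p_0)^2\le p_0(1-p_0)/(2n)$, which makes $p_0$ a valid answer.

Fix the algorithm's coins. By a union bound, for all but an $o(1)$ fraction of the parameters, the oracle can answer every query with its null mean. The algorithm then outputs a scorer $f$ that does not depend on $(U,V)$.

*Regret.* The law of $x$ and the prior $\pi=P(y=1)$ are the same for the null and for every member of the family. Moreover,

$$\mathrm{AUC}(f)=\tfrac12+\frac{\mathbb E[y\,G_f(x)]}{2\pi(1-\pi)},\qquad G_f(x)=\mathbb E_{x'}\,\mathrm{sign}(f(x)-f(x')).$$

By (15), for almost all parameters the AUC of $f$ is within $o(n^{-1/2})$ of its null AUC. That null AUC is at most the AUC of the scorer $k$, which is the same for the null and for every member.

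The scorer $k$ places the outliers in the cells $k\le K/2$ below all the non-outliers in the remaining cells. For almost all $U$, these outliers have mass $\Omega(1/(LRQ))$. So the regret of $f$ is $\Omega(1/(LRQ))-o(n^{-1/2})$, which exceeds $n^{-1/3-\alpha}$. Averaging over the coins and the parameters completes the proof. ∎

## VI. CONCLUSION

When the Neyman-Pearson detector is linear and the features have fixed precision, the NP-hardness of AUC maximization does not affect the exponent of the learning rate. CPA finds a linear scorer at the root-$n$ rate in polynomial time. Without a bound on the precision, U-statistics over mini-batches give the exponent $3/8$, whereas efficient statistical query algorithms cannot exceed $1/3$.

The polynomial in $d$ in our bounds is large, and we have not tried to reduce it or to make CPA practical. We also leave open the best exponent attainable in polynomial time at unrestricted precision, which lies between $3/8$ and $1/2$.
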